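# Verification Suffices for Provable Self-Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that violates constraints known to hold for the truth can be improved without labels, by projecting it onto those constraints. The projection, however, is a convex program with a variable for every possible prompt. We determine how many calls to the model are needed to obtain its benefit on a single prompt.

Consider any verifier that spot-checks convex conditions on $q$ prompts at a time. For every $\lambda\ge1$, we give a mechanism that makes $(q\lambda)^{O(\sqrt\lambda)}$ calls and improves the model by at least the optimal value of the coherence problem with penalty $\lambda$. The cost does not depend on the number of prompts or constraints. The guarantee covers the log loss and has no additive error, so the mechanism never increases the expected loss. We prove that $q^{\Omega(\sqrt\lambda)}$ calls are necessary. With a smaller budget $Q$, the attainable share of the improvement grows like $\log^2Q$, up to $\log\log Q$ factors.

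The mechanism yields a *characterization theorem*. Under explicit regularity conditions, a convex property permits safe self-improvement with a bounded number of calls if and only if it has a one-sided tester. In particular, every such property is tolerantly testable. For monotonicity on $\{0,1\}^n$, we show that near-optimal improvement costs $2^{\widetilde\Theta(n^{1/4})}$ calls, while producing an exactly coherent model costs $2^{\Omega(\sqrt n)}$.

## 1 Introduction

Mohri, Schneider and Wu (2025) proposed *coherence* as a source of provable self-improvement. Suppose that the ideal model $\pi^*$ lies in a known convex set $\mathcal K$, such as the models that answer paraphrases identically. The Bregman projection of a baseline $\pi_0$ onto $\mathcal K$ is then closer to $\pi^*$ than $\pi_0$ is. The gain is at least the divergence $V$ between $\mathcal K$ and $\pi_0$.

For a single paraphrase map and an unrestricted model, the projection has a closed form involving two prompts. Richer knowledge behaves differently. Implications, negations and additivity relations overlap, and the projected answer to one prompt can depend on the baseline at every other prompt. The finite-sample guarantees of Mohri et al. rely on uniform convergence over the constrained class, which may be far too large for that. Yet violations of such constraints are often easy to *detect*, by asking a few related questions and comparing the answers.

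We ask whether the ability to detect incoherence is enough to obtain the improvement, and at what price. We show that it is enough for arbitrary convex checks, and we find the price.

**Foundations (Sections 2 and 3).** A verifier is a distribution over convex checks, each involving at most $q$ prompts. It defines an incoherence functional $\Psi$ and a relaxed value
$$V_\lambda=\min_\pi\{\mathsf B_F(\pi\|\pi_0)+\lambda\Psi(\pi)\}.$$

**Local Coherence Mechanism (Section 4).** This section contains the main result.

- With $(q\lambda)^{O(\sqrt\lambda)}$ non-adaptive calls per prompt, one can evaluate a random model $\widetilde\pi$ such that, for every $\pi^*$,
$$\mathbb E\,\mathsf B_F(\pi^*\|\widetilde\pi)\le \mathsf B_F(\pi^*\|\pi_0)-V_\lambda+2\lambda\Psi(\pi^*)$$
(Theorem 4). The last term vanishes when the truth passes the checks.
- For the squared loss and a verifier with soundness constant $\kappa$, taking $\lambda=\kappa/\epsilon$ gives a $1-\epsilon$ share of the best possible guarantee (Corollary 5).
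- Even adaptive mechanisms need $q^{\Omega(\sqrt\lambda)}$ calls. Theorem 6 also gives the trade-off for smaller budgets.

**Order Coherence (Section 5).** We study the constraint that additional supporting evidence cannot lower a probability. With $n$ pieces of evidence, detecting incoherence takes $\mathrm{poly}(n)$ calls.

- Obtaining nearly all of the improvement takes $2^{\widetilde\Theta(n^{1/4})}$ calls. The lower bound persists after $2^{\sqrt n/2}$ calls of prior training (Theorems 8 and 9).
- Producing an exactly coherent model takes $2^{\Omega(\sqrt n)}$ calls (Theorem 10).

**Characterization (Section 6).** For convex properties, one-sided testability, safe weak improvement and safe near-optimal improvement are equivalent, under regularity conditions stated there (Theorem 11). Each implies that the distance to the property can be estimated (Corollary 12).

### 1.1 Related Work

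**Label-Free Improvement.** The dominance of incoherent forecasts by their projections goes back to de Finetti; see Predd et al. (2009). Our setting, including the penalized problem, follows Mohri et al. (2025). Kong et al. (2026) use Bregman projections for label-free calibration. The preprint arXiv:2612.14482 derives a resolvent filter for Laplacian consistency constraints. Huang et al. (2025) and Qiu et al. (2026) study self-improvement through the model's own likelihoods, and Song et al. (2025) study the gap between verification and generation. To our knowledge, the number of calls required under general convex constraints was not known.

**Local Algorithms.** Parnas and Ron (2007) evaluate a distributed algorithm at one vertex by exploring its neighborhood. Kuhn et al. (2006) and Yoshida (2011) solve linear programs locally in bounded-degree instances. We remove the dependence on the degree by recursive sampling, as Kearns et al. (2002) do in planning. Our iteration is Nesterov's accelerated method in the form of Lan (2012), applied to a dual problem as in Beck and Teboulle (2014). What we add is that the dual objective certifies improvement, and that all sampling errors can be charged to the norm of an optimal certificate.

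The lower bound in Theorem 6 uses the clock construction (Kitaev et al., 2002) and the flatness of Hadamard matrices, as in Forrelation (Aaronson and Ambainis, 2015). Andoni et al. (2019) and Montanaro and Shao (2024) prove related lower bounds for evaluating solutions of linear systems and functions of matrices. Our bound applies to any improvement of the baseline, whether or not it approximates a prescribed solution.

**Testing and Estimation.** Tolerant testing was introduced by Parnas et al. (2006), and $L_p$ testing by Berman et al. (2014). Testability does not imply tolerant testability in general (Fischer and Fortnow, 2006). It does for dense graph properties (Fischer and Newman, 2007) and for affine-invariant properties (Hatami and Lovett, 2013). Corollary 12 obtains this implication from convexity, for one-sided testers, with no symmetry assumption.

**Monotone Correction.** Lange et al. (2022) and Lange and Vasilyan (2023) correct functions to monotone ones locally, with $2^{\widetilde O(\sqrt n)}$ queries. Theorem 10 shows that this exponent is optimal. The lower bounds of Awasthi et al. (2012) concern filters that must preserve a monotone input at every point. Our hard instances build on the random DNF of Talagrand (1996) and its use by Chen et al. (2024).

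## 2 Preliminaries

### 2.1 Notation and probabilistic setting

Let $\mathcal X$ be a finite set of prompts, with a distribution $\mathcal D$ of full support. Let $\Delta\subset\mathbb R^d$ be the simplex over the outputs. For binary outputs we take $\Delta=[0,1]$. In both cases $\Delta$ has diameter at most $2$.

The set of models is $\Pi_{\rm all}=\Delta^{\mathcal X}$. We write $|\cdot|$ for the Euclidean norm. For functions, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\operatorname{dist}$ refer to $L^2$ of the underlying distribution. The letters $c,C$ denote positive absolute constants.

### 2.2 Bregman divergences and conjugates

Let $F$ be continuous and $1$-strongly convex on $\Delta$. Set
$$\mathsf B_F(p\|p')=F(p)-F(p')-\langle\nabla F(p'),p-p'\rangle .$$
For models, $\mathsf B_F(\pi\|\pi')$ denotes the expectation over $x\sim\mathcal D$.

The conjugate $F^*(\theta)=\max_{p\in\Delta}\{\langle\theta,p\rangle-F(p)\}$ is convex. Its gradient is the maximizer and is $1$-Lipschitz. We assume that $F$ is differentiable at the values of $\pi_0$ and of $\nabla F^*$. This covers the *squared loss*, $F(p)=\frac12|p|^2$, and the *log loss* with any strictly positive baseline.

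The optimality condition for the maximizer gives, for all $p\in\Delta$,
$$\mathsf B_F(p\|\nabla F^*(\theta))\le F(p)+F^*(\theta)-\langle\theta,p\rangle. \tag{1}$$
Write $\theta_0=\nabla F(\pi_0)$. Then $\nabla F^*(\theta_0)=\pi_0$, and (1) is an equality at $\theta=\theta_0(x)$.

## 3 Verification as a Source of Improvement

### 3.1 Verifiers

**Definition 1 (Verifier).** A *verifier* is a distribution $\mu$ on a finite set of checks. A check $\omega$ consists of a list of prompts $x_{\omega,j}$, matrices $A_{\omega,j}$, and a non-empty closed convex set $C_\omega$. A model $\pi$ passes the check if
$$(A\pi)(\omega):=\sum_jA_{\omega,j}\,\pi(x_{\omega,j})\in C_\omega .$$
We normalize so that $A\colon L^2(\mathcal D)\to L^2(\mu)$ has norm at most $1$. The *incoherence* of a model and the *load* of a prompt are
$$\Psi(\pi)=\tfrac12\,\mathbb E_{\omega}\operatorname{dist}\big((A\pi)(\omega),C_\omega\big)^2,\qquad r(x)=\frac{\mathbb E_\omega\,\#\{j:x_{\omega,j}=x\}}{\mathcal D(x)}.$$
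The verifier has *width* $q\ge2$ if every check has at most $q$ prompts and satisfies $\sum_jr(x_{\omega,j})\|A_{\omega,j}\|_{\rm op}^2\le q$.

For the basic example, draw $q$ arbitrarily correlated prompts, each with marginal $\mathcal D$, and impose any closed convex condition on the $q$ answers. Let $(A\pi)(\omega)$ be the list of answers divided by $\sqrt q$. Then $r\equiv q$ and the width is $q$. The condition may express equality, negation, implication or additivity. A prompt may belong to arbitrarily many checks.

The setting of Mohri et al., with an involution $\Phi$ and an arbitrary $\mathcal D$, has width $2$. The checks are the orbits of $\Phi$, and each answer is weighted by the square root of its conditional probability within the orbit.

### 3.2 Problem formulation

A *$Q$-query mechanism* is a randomized algorithm that receives a prompt $x$, reads $\pi_0$ at no more than $Q$ prompts, and returns $\widetilde\pi(x)\in\Delta$. Using the same coins for all $x$ defines a random model $\widetilde\pi$. Its improvement is
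$$\operatorname{Improv}_{\pi^*}(\widetilde\pi)=\mathsf B_F(\pi^*\|\pi_0)-\mathbb E\,\mathsf B_F(\pi^*\|\widetilde\pi).$$

Let $\mathcal K\subseteq\Pi_{\rm all}$ be a non-empty closed convex set known to contain $\pi^*$. Convexity costs nothing here, since the improvement is affine in $\pi^*$. A mechanism is *safe* if its improvement is non-negative for all $\pi_0$ and all $\pi^*\in\mathcal K$. Define
$$V=\min_{\pi\in\mathcal K}\mathsf B_F(\pi\|\pi_0),\qquad V_\lambda=\min_{\pi\in\Pi_{\rm all}}\{\mathsf B_F(\pi\|\pi_0)+\lambda\Psi(\pi)\}.$$
No mechanism can guarantee more than $V$, because $\pi^*$ may be the projection itself.

A verifier is *$\kappa$-sound* for $\mathcal K$, where $\kappa\ge1$, if $\Psi$ vanishes on $\mathcal K$ and $\operatorname{dist}(\pi,\mathcal K)^2\le2\kappa\Psi(\pi)$ on $\Pi_{\rm all}$.

## 4 Local Coherence Mechanism

Fix a verifier of width $q$ and a penalty $\lambda\ge1$. We first show that every dual vector certifies an amount of improvement. We then compute a good dual vector locally, and prove that the cost is essentially optimal.

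### 4.1 Dual certificates

For $y\in L^2(\mu)$, define
$$G(y)=\mathbb E_x\big[F^*(\theta_0-A^*y)-F^*(\theta_0)\big],\qquad h(y)=\mathbb E_\omega\sup_{c\in C_\omega}\langle y(\omega),c\rangle,$$
$$\varphi(y)=h(y)+\frac{\|y\|^2}{4\lambda},\qquad H=G+\varphi .$$
The function $G$ is convex, and its gradient $\nabla G(y)=-A\nabla F^*(\theta_0-A^*y)$ is $1$-Lipschitz. Let $y^\circ$ be the minimizer of $G+h+\|\cdot\|^2/(2\lambda)$, and let $R=\|y^\circ\|$.

**Lemma 2 (Certificates).**

1. $H(y^\circ)=-V_\lambda-R^2/(4\lambda)$, and $H(y)\ge H(y^\circ)-R^2/(4\lambda)$ for all $y$.
2. Let $v$ be random, with $\mathbb Ev=A^*y$ and $\mathbb E\|v-A^*y\|^2\le\nu\|y\|^2$. Then $\widetilde\pi=\nabla F^*(\theta_0-v)$ satisfies, for every $\pi^*\in\Pi_{\rm all}$,
$$\operatorname{Improv}_{\pi^*}(\widetilde\pi)\ge-H(y)-\tfrac\nu2\|y\|^2-2\lambda\Psi(\pi^*).$$

*Proof.* The conjugate of a squared distance gives, for every $\lambda'>0$,
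$$\lambda'\Psi(\pi)=\max_y\Big\{\langle y,A\pi\rangle-h(y)-\frac{\|y\|^2}{2\lambda'}\Big\}. \tag{2}$$
The equality case of (1) gives $\min_\pi\{\mathsf B_F(\pi\|\pi_0)+\langle y,A\pi\rangle\}=-G(y)$. Since $\Pi_{\rm all}$ is compact, the minimax theorem yields
$$V_\lambda=-G(y^\circ)-h(y^\circ)-\frac{R^2}{2\lambda}.$$
This is the first identity. Next, $-y^\circ/\lambda$ is a subgradient of $G+h$ at $y^\circ$. Hence
$$H(y)-H(y^\circ)\ge-\frac{\langle y^\circ,y-y^\circ\rangle}{\lambda}+\frac{\|y\|^2-R^2}{4\lambda}=\frac{\|y-2y^\circ\|^2-R^2}{4\lambda}.$$

For the second statement, (1) gives
$$\mathsf B_F(\pi^*\|\widetilde\pi)-\mathsf B_F(\pi^*\|\pi_0)\le\mathbb E_x[F^*(\theta_0-v)-F^*(\theta_0)]+\langle v,\pi^*\rangle .$$
Since $v$ is unbiased and $\nabla F^*$ is $1$-Lipschitz, the expectation of the right side is at most $G(y)+\frac\nu2\|y\|^2+\langle y,A\pi^*\rangle$. By (2) with $\lambda'=2\lambda$, the last term is at most $\varphi(y)+2\lambda\Psi(\pi^*)$. ∎

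### 4.2 The mechanism

Evaluating $A^*y$ at a prompt involves all the checks that contain it. We replace this sum by a sample. For each $x$ with $r(x)>0$, draw $m$ independent pairs $(\omega_l,j_l)$ with probability proportional to $\mu(\omega)\mathbf 1\{x_{\omega,j}=x\}$. Set
$$(My)(x)=\frac{r(x)}m\sum_{l=1}^mA_{\omega_l,j_l}^\top\,y(\omega_l),$$
and set $(My)(x)=0$ if $r(x)=0$.

**Lemma 3 (Sampling).** For fixed $y$, we have $\mathbb E\,My=A^*y$ and $\mathbb E\|My-A^*y\|^2\le\frac qm\|y\|^2$.

*Proof.* A pair $(\omega,j)$ with $x_{\omega,j}=x$ has probability $\mu(\omega)/(r(x)\mathcal D(x))$, which gives the mean. Bounding variances by second moments,
$$\mathbb E\|My-A^*y\|^2\le\frac1m\sum_\omega\mu(\omega)\sum_jr(x_{\omega,j})\,|A_{\omega,j}^\top y(\omega)|^2\le\frac qm\|y\|^2.\qquad∎$$

Let $k=\lceil4\sqrt\lambda\rceil$ and $m=\lceil q(200\lambda)^2\rceil$. Let $M_1,\dots,M_{k+1}$ be independent copies of $M$. Start from $y_0=z_0=0$. For $t=1,\dots,k$, with $\alpha_t=2/(t+1)$, set
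$$\begin{aligned}
w_t&=(1-\alpha_t)y_{t-1}+\alpha_tz_{t-1},\\
g_t&=-A\nabla F^*(\theta_0-M_tw_t),\\
z_t&=\operatorname*{argmin}_z\Big\{\langle g_t,z\rangle+\varphi(z)+\tfrac1t\|z-z_{t-1}\|^2\Big\},\\
y_t&=(1-\alpha_t)y_{t-1}+\alpha_tz_t .
\end{aligned}$$
The output is
$$\widetilde\pi=\nabla F^*(\theta_0-M_{k+1}y_k).$$
For the log loss, this is an additive correction to the logits of the baseline.

The minimization separates over checks. With $u=\frac2tz_{t-1}(\omega)-g_t(\omega)$, its solution is
$$z_t(\omega)=\Big(\frac2t+\frac1{2\lambda}\Big)^{-1}\big(u-\operatorname{Proj}_{C_\omega}(u)\big). \tag{3}$$
To answer one prompt, we evaluate these formulas recursively and draw samples only when they are needed.

### 4.3 Improvement guarantees

**Theorem 4 (Verification implies improvement).** The mechanism makes $(q\lambda)^{O(\sqrt\lambda)}$ non-adaptive queries. For every baseline $\pi_0$ and every $\pi^*\in\Pi_{\rm all}$,
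$$\operatorname{Improv}_{\pi^*}(\widetilde\pi)\ge V_\lambda-2\lambda\Psi(\pi^*).$$
In particular, it is safe for every set $\mathcal K$ on which $\Psi$ vanishes.

*Proof.* **1. Number of queries.** By (3), the value of $(y_t,z_t)$ at a check depends on $\pi_0$ at no more than $q$ prompts, and on $(y_{t-1},z_{t-1})$ at no more than $qm+1$ checks. The output at $x$ depends on $\pi_0(x)$ and on $y_k$ at $m$ checks. All these locations are determined by $x$ and the coins. The total is at most $(2qm)^{k+1}=(q\lambda)^{O(\sqrt\lambda)}$.

**2. A pathwise inequality.** Let $\xi_t=g_t-\nabla G(w_t)$ and $d_t=\|z_t-y^\circ\|$. We have $y_t-w_t=\alpha_t(z_t-z_{t-1})$ and $\alpha_t/2\le1/t$. Smoothness of $G$ and convexity of $G$ and $\varphi$ give
$$H(y_t)\le(1-\alpha_t)H(y_{t-1})+\alpha_t\Big[G(w_t)+\langle\nabla G(w_t),z_t-w_t\rangle+\varphi(z_t)+\tfrac1t\|z_t-z_{t-1}\|^2\Big].$$
The objective defining $z_t$ is $\frac2t$-strongly convex, so
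$$\langle g_t,z_t\rangle+\varphi(z_t)+\tfrac1t\|z_t-z_{t-1}\|^2\le\langle g_t,y^\circ\rangle+\varphi(y^\circ)+\tfrac1t(d_{t-1}^2-d_t^2).$$
By convexity of $G$, the bracket is therefore at most $H(y^\circ)+\langle\xi_t,y^\circ-z_t\rangle+\frac1t(d_{t-1}^2-d_t^2)$. Multiplying by $t(t+1)/2$ and telescoping, we obtain
$$\frac{t(t+1)}2\big(H(y_t)-H(y^\circ)\big)+d_t^2\le R^2+\sum_{s\le t}s\,\|\xi_s\|\,d_s. \tag{4}$$

**3. Sampling errors.** Put $\nu=q/m$, $N=k(k+1)/2$ and $\bar R^2=\max_{0\le t\le k}\mathbb E\,d_t^2$. Then $\sqrt\nu\le1/(200\lambda)$ and $8\lambda\le N\le15\lambda$. Also $R\le\bar R<\infty$, since $d_0=R$ and the coins take finitely many values.

Each $w_t$ and $y_t$ is a fixed convex combination of $z_0,\dots,z_t$. Thus $\mathbb E\|w_t\|^2$ and $\mathbb E\|y_t\|^2$ are at most $4\bar R^2$. We have $\|\xi_t\|\le\|M_tw_t-A^*w_t\|$, and $M_t$ is independent of $w_t$. Lemma 3 gives $\mathbb E\|\xi_t\|^2\le4\nu\bar R^2$. By Cauchy–Schwarz, the sum in (4) has expectation at most $2N\sqrt\nu\,\bar R^2$.

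Inserting the lower bound of Lemma 2(1) in (4) gives
$$\bar R^2\le R^2+\frac{NR^2}{4\lambda}+2N\sqrt\nu\,\bar R^2\le4.75R^2+0.15\bar R^2 .$$
Hence $\bar R^2\le6R^2$.

**4. Conclusion.** By (4) with $t=k$,
$$\mathbb E\Big[H(y_k)+\frac\nu2\|y_k\|^2\Big]-H(y^\circ)\le\frac{R^2}N+(2\sqrt\nu+2\nu)\bar R^2\le\frac{R^2}{8\lambda}+\frac{24R^2}{200\lambda}\le\frac{R^2}{4\lambda}.$$
By Lemma 2(1), the expectation on the left is at most $-V_\lambda$. Applying Lemma 2(2) conditionally on $y_k$ completes the proof. ∎

Theorem 4 assumes neither soundness nor realizability. Soundness serves only to compare $V_\lambda$ with $V$.

**Corollary 5 (Near-optimal improvement).** Suppose that the verifier is $\kappa$-sound for $\mathcal K$ and that $\nabla F$ is $\beta$-Lipschitz on $\Delta$, with $\beta\ge1$. For every $\epsilon\in(0,1)$, there is a mechanism with $(q\beta\kappa/\epsilon)^{O(\beta\sqrt{\kappa/\epsilon})}$ queries such that
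$$\operatorname{Improv}_{\pi^*}(\widetilde\pi)\ge(1-\epsilon)V\qquad\text{for all }\pi_0\text{ and all }\pi^*\in\mathcal K .$$

*Proof.* Fix $\pi\in\Pi_{\rm all}$ and write $b=\mathsf B_F(\pi\|\pi_0)$. Let $\pi'\in\mathcal K$ be nearest to $\pi$, at distance $\delta$. Since $\|\pi-\pi_0\|\le\sqrt{2b}$, the three-point identity gives
$$V\le\mathsf B_F(\pi'\|\pi_0)\le b+\beta\delta\sqrt{2b}+\tfrac\beta2\delta^2\le\big(\sqrt b+\beta\sqrt{\kappa\Psi(\pi)}\big)^2 .$$
By Cauchy–Schwarz, the right side is at most $(1+\beta^2\kappa/\lambda)(b+\lambda\Psi(\pi))$. Minimize over $\pi$ and apply Theorem 4 with $\lambda=\beta^2\kappa/\epsilon$. ∎

### 4.4 Impossibility results and the scaling law

Consider binary outputs and the squared loss. Let $\rho(Q,q,\lambda)$ be the supremum of the $\rho\in[0,1]$ with the following property. Every verifier of width $q$ admits a $Q$-query mechanism, possibly adaptive, whose improvement is at least $\rho V_\lambda$ for all $\pi_0$ and all $\pi^*$ with $\Psi(\pi^*)=0$.

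**Theorem 6 (Scaling law).** For all $q,\lambda\ge4$ and $Q\ge1$,
$$\rho(Q,q,\lambda)\le\frac C\lambda\Big(1+\frac{\log(Q\lambda)}{\log q}\Big)^2.$$
If $Q\ge q^C$, then also
$$\rho(Q,q,\lambda)\ge\min\Big\{1,\ \frac c\lambda\Big(\frac{\log Q}{\log(q\log Q)}\Big)^2\Big\}.$$

*Proof.* For $\lambda'\le\lambda$ we have $V_{\lambda'}\ge(\lambda'/\lambda)V_\lambda$. The second bound thus follows from Theorem 4 with $\lambda'=\min\{\lambda,c(\log Q/\log(q\log Q))^2\}$. We now prove the first.

**1. The verifier.** Let $p$ be the largest power of two with $2p\le q$, and let $k=\lfloor\sqrt\lambda/2\rfloor$. Give $\mathcal X=\{0,\dots,k\}\times[p]^k$ the uniform distribution, and call the first coordinate *time*. For now, models are real-valued. We return to $[0,1]$ in Step 5.

Let $W$ be an orthogonal $p\times p$ matrix with entries $\pm p^{-1/2}$, and let $U_t=W^{\otimes t}\otimes I^{\otimes(k-t)}$. A check picks a uniform $t\in\{1,\dots,k\}$ and a uniform line $\ell\subset[p]^k$ in direction $t$. It requires that
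$$(A\pi)(t,\ell)=(8p)^{-1/2}\big(\pi(t,\ell)-W\pi(t-1,\ell)\big)$$
vanish. The load is at most $4p$, so the width is at most $2p$. Writing $\pi(t,\cdot)=U_tz(t)$, we have
$$\|A\pi\|^2=\frac1{8kp^k}\sum_{t=1}^k|z(t)-z(t-1)|^2\le\|\pi\|^2 .$$
Thus $\ker A$ consists of the models for which $z(t)$ is constant. The Laplacian of a path on $k+1$ vertices has spectral gap at least $4/(k+1)^2$. Therefore $\operatorname{dist}(\pi,\ker A)^2\le4k^2\|A\pi\|^2\le2\lambda\Psi(\pi)$. By the triangle inequality,
$$V_\lambda\ge\tfrac14\operatorname{dist}(\pi_0,\ker A)^2. \tag{5}$$

**2. A random instance.** Let $s=\lceil\log_p(Q\lambda)\rceil$. Let $\vartheta$ be the angle equal to $1/(k+1)$ of a full turn, so that $\vartheta^2\le160/\lambda$. From independent standard Gaussians $\gamma_0,\gamma_1,\gamma_2,(\zeta_i)_{i\in\mathbb Z}$, form
$$Z=\gamma_0/\vartheta,\qquad N(t)=\gamma_1\cos\vartheta t+\gamma_2\sin\vartheta t+\vartheta\sqrt s\sum_{i=t+1}^{t+2s}\zeta_i .$$
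Let $(\mathbf Z,\mathbf N)$ consist of $p^k$ independent copies of this process. Set
$$\pi^*(t,\cdot)=U_t\mathbf Z,\qquad\pi_0(t,\cdot)=U_t(\mathbf Z+\mathbf N(t)).$$
Then $\Psi(\pi^*)=0$ and $\mathbb E\|\pi_0-\pi^*\|^2=1+2\vartheta^2s^2$. The sinusoid averages to zero over $t=0,\dots,k$ and is independent of the other terms. Hence $\mathbb E\operatorname{dist}(\pi_0,\ker A)^2\ge1$.

**3. A short window reveals little.** We claim that
$$\operatorname{Var}\big(Z\mid Z+N(t+u),\ |u|<s\big)\ge1-3\vartheta^2s^2. \tag{6}$$
By Gaussianity, it suffices to consider estimators $\sum_{|u|<s}a_u(Z+N(t+u))$. Put $\delta=1-\sum_ua_u$ and $J=\sum_ua_u(1-\cos\vartheta u)$. Let $T^2$ be the sum of the squares of the tail sums $\sum_{u\ge j}a_u$ and $\sum_{u\le-j}a_u$, over $1\le j<s$.

Since $|\cos\vartheta(j-1)-\cos\vartheta j|\le\vartheta^2s$, summation by parts gives $|J|\le\vartheta^2s\sqrt{2s}\,T$. Each tail sum, multiplied by $\vartheta\sqrt s$, is the coefficient of a distinct $\zeta_i$ in the estimator. The sinusoid contributes variance at least $(\sum_ua_u\cos\vartheta u)^2$. The mean squared error is therefore at least
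$$\frac{\delta^2}{\vartheta^2}+(1-\delta-J)^2+\vartheta^2sT^2\ge1+\Big(\frac{\delta^2}{\vartheta^2}-2\delta\Big)+\big(\vartheta^2sT^2-2|J|\big)\ge1-\vartheta^2-2\vartheta^2s^2 .$$
This proves (6).

**4. Distant queries reveal little.** Fix the prompt $(t,u)$. Consider the product basis of $(\mathbb R^p)^{\otimes k}$ that uses standard basis vectors in the first $t$ factors and rows of $W$ in the others. In this basis, the coordinates of $(\mathbf Z,\mathbf N)$ are again independent copies of $(Z,N)$. Row $u$ of $U_t$ has all its coefficients equal to $\pm p^{-k/2}$. Any row of $U_{t'}$ is supported on a fraction $p^{-|t-t'|}$ of the basis.

Fix $Q$ queries. Those with $|t'-t|\ge s$ involve at most a fraction $Qp^{-s}\le1/\lambda$ of the coordinates. Reveal the entire process in these coordinates, and reveal the window of (6) in all the others. This information determines the answers to all $Q$ queries. Given the answers, the conditional variance of $\pi^*(t,u)$ is thus at least $1-3\vartheta^2s^2-1/\lambda$.

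The same bound holds for adaptive queries. Indeed, once the coins are fixed, conditioning on a transcript is the same as conditioning on the answers at its query locations. Every $Q$-query algorithm therefore has expected improvement at most
$$\tfrac12\big(5\vartheta^2s^2+1/\lambda\big)=O(s^2/\lambda). \tag{7}$$

**5. Bounded models.** Translate the checks by the constant model $\frac12$, and suppose that a mechanism for $[0,1]$-valued models guarantees $\rho V_\lambda$. Run it on $\frac12+\eta\pi_0$, clipped to $[0,1]$, and undo the affine map on its output.

Except with probability $e^{-\Omega(1/\eta^2)}$, both $\frac12+\eta\pi_0$ and $\frac12+\eta\pi^*$ take values in $[0,1]$. Restricting the range can only increase $V_\lambda$, so on this event (5) gives improvement at least $\frac\rho4\operatorname{dist}(\pi_0,\ker A)^2$. The rescaled output is bounded by $1/(2\eta)$, so the exceptional event contributes $o(1)$ as $\eta\to0$. Comparing with (7) gives $\rho=O(s^2/\lambda)$. Finally, $\log p\ge c\log q$. ∎

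For large $\lambda$, a constant share of $V_\lambda$ thus requires $q^{\Omega(\sqrt\lambda)}$ queries. When $q\ge\lambda$, this matches Theorem 4 up to the constant in the exponent. For every width and every $Q\ge(q\lambda)^C$, the two bounds determine $\rho$ up to a factor $O((\log\log Q)^2)$.

## 5 Order Coherence

We now turn to a concrete constraint. A prompt $x\in\{0,1\}^n$ lists which of $n$ pieces of supporting evidence are present, and $\mathcal D$ is uniform. The set $\mathcal K$ consists of the non-decreasing functions with values in $[0,1]$. We use the squared loss, so the projection is isotonic regression. A constant distance from $\mathcal K$ can be detected with $O(n)$ queries (Goldreich et al., 2000; Berman et al., 2014).

### 5.1 Improvement guarantees

Write $\partial_ig(x)=\frac12(g(x^{i\to1})-g(x^{i\to0}))$ and $t_-=\max\{-t,0\}$. Define
$$\mathcal I(g)=\sum_i\|\partial_ig\|^2=\sum_S|S|\,\widehat g(S)^2,\qquad\mathcal E(g)=\sum_i\|(\partial_ig)_-\|^2 .$$
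The next inequality is due to Ferreira Pinto (2024) on the continuous cube, and to Fei and Ferreira Pinto (2025) on the discrete cube. Appendix A.1 gives a proof for completeness.

**Lemma 7 (Directed Poincaré inequality).** For $g\colon\{0,1\}^n\to[0,1]$, we have $\operatorname{dist}(g,\mathcal K)^2\le\mathcal E(g)$.

Checking single edges is therefore $O(n)$-sound, and Corollary 5 gives a cost of $2^{\widetilde O(\sqrt n)}$. A verifier that averages over nearby parallel edges does much better. It exploits the spectral concentration of monotone functions (Bshouty and Tamon, 1996).

**Theorem 8 (Safe local isotonic regression).** For every $\epsilon\in(0,\frac12)$, there is a safe non-adaptive mechanism with $(n/\epsilon)^{O(n^{1/4}\epsilon^{-3/2})}$ queries whose improvement is at least $V-\epsilon$ for all $\pi_0$ and all $\pi^*\in\mathcal K$.

*Proof.* Let $a=\epsilon n^{-1/4}$. Let $\mathsf T$ multiply the Fourier coefficient at $S$ by $(1+a^2|S|)^{-1/2}$. It is the average of the noise operators with correlation $\varrho=e^{-a^2\Gamma}$, where $\Gamma\sim\mathrm{Gamma}(\frac12,1)$.

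A check picks $x$ and $i$ uniformly. It then draws $n$ independent pairs $(x'_j,b_j)$. Each pair is obtained by drawing $\varrho$, a $\varrho$-correlated copy $x'_j$ of $x$, and a bit $b_j\sim\mathrm{Bernoulli}(\varrho)$. The check requires
$$(A\pi)(\omega)=\frac a{2\sqrt n}\sum_{j=1}^nb_j\,\partial_i\pi(x'_j)\ge0 .$$
Every monotone model passes. Given $(x,i)$, the mean of $(A\pi)(\omega)$ is $\frac{a\sqrt n}2\partial_i\mathsf T\pi(x)$. Separating mean and variance,
$$\|A\pi\|^2\le\frac{a^2}4\Big(\mathcal I(\mathsf T\pi)+\frac{\mathcal I(\pi)}n\Big)\le\|\pi\|^2 .$$
The load is $2n$, and each of the $2n$ coefficients has square at most $1/(16n)$. The width is thus at most $2n$.

Fix $\pi\in\Pi_{\rm all}$, and put $g=\mathsf T\pi$ and $\eta=\sqrt{\mathcal E(g)}$. Jensen's inequality gives $\eta^2\le8\Psi(\pi)/a^2$. Since $|\partial_ig|\le\frac12$ and $\sum_i\widehat g(\{i\})\le\sqrt n/2$,
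$$\mathcal I(g)\le\frac12\sum_i\mathbb E\big[\partial_ig+2(\partial_ig)_-\big]\le\sqrt n\,\big(\tfrac14+\eta\big).$$
The inequality $(1-(1+u)^{-1/2})^2\le u/(1+u)$ for $u\ge0$ gives $\|\pi-g\|^2\le a^2\mathcal I(g)$. Hence $\|\pi-g\|\le\epsilon(\frac12+\eta)$. By Lemma 7, $\operatorname{dist}(\pi,\mathcal K)\le\frac\epsilon2+2\eta$.

The function $\frac12\|\cdot-\pi_0\|^2$ is $1$-Lipschitz on $\Pi_{\rm all}$, and $2\eta\le\frac\epsilon2+2\eta^2/\epsilon$. Therefore
$$V\le\tfrac12\|\pi-\pi_0\|^2+\epsilon+\frac{16\sqrt n}{\epsilon^3}\Psi(\pi).$$
Thus $V_\lambda\ge V-\epsilon$ for $\lambda=16\sqrt n/\epsilon^3$, and Theorem 4 applies. ∎

### 5.2 Impossibility results

The exponent $n^{1/4}$ is necessary for any constant amount of improvement.

**Theorem 9 (Cost of improvement).** For all large $n$, there is a distribution on pairs $(\pi_0,\pi^*)$, with $\pi^*\in\mathcal K$ and $\mathbb EV\ge c$, for which the following holds. Suppose that an adaptive mechanism makes at most $2^{\sqrt n/2}$ queries before seeing the prompt, and at most $Q\ge1$ queries afterwards. Then its expected improvement is at most $C\log(Qn)/n^{1/4}$.

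In contrast with Theorem 8, exact coherence is far more expensive.

**Theorem 10 (Cost of exact coherence).** There is a constant $c>0$ such that any adaptive mechanism with both of the following properties makes $2^{\Omega(\sqrt n)}$ queries.

1. For every Boolean baseline, $\widetilde\pi$ is monotone with probability at least $2/3$.
2. For every monotone Boolean baseline, $\mathbb E\|\widetilde\pi-\pi_0\|^2\le c$.

The proofs are in Appendices A.2 and A.3. Together with Theorem 8, they show that calls made after the prompt arrives can be far more useful than calls made beforehand. They also show that the benefit of the projection can be much cheaper than any coherent model that provides it.

## 6 Characterization of Local Self-Improvement

We finally identify the convex properties that permit safe improvement at a cost independent of the number of prompts. Fix $\Delta$ and the squared loss, and consider an arbitrary family of triples $(\mathcal X,\mathcal D,\mathcal K)$.

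An *$(\epsilon,L)$-tester* is a randomized, possibly adaptive algorithm with at most $L$ queries, such that:

- on every input, it queries each prompt $x$ with probability at most $L\mathcal D(x)$;
- it accepts with probability one every model within sup-distance $1/L$ of $\mathcal K$;
- it rejects with probability at least $1/L$ every model $\pi$ with $\operatorname{dist}(\pi,\mathcal K)\ge\epsilon$.

The first condition keeps the queries in distribution. The second is one-sided error at finite precision. The acceptance rule need not be convex.

A mechanism is *$L$-stable* if it is non-adaptive, makes at most $L$ queries, and is $L$-Lipschitz in the answers for the sup norm. We also require that, on a prompt drawn from $\mathcal D$, it queries each $x$ with probability at most $L\mathcal D(x)$.

**Theorem 11 (Characterization).** The following are equivalent. In each statement, $L$ may depend on $\epsilon$ but not on the member of the family.

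1. For every $\epsilon>0$, each member has an $(\epsilon,L)$-tester.
2. For every $\epsilon>0$, each member has a safe $L$-stable mechanism whose improvement is at least $1/L$ whenever $V\ge\epsilon$ and $\pi^*\in\mathcal K$.
3. For every $\epsilon>0$, each member has a safe $L$-stable mechanism whose improvement is at least $V-\epsilon$ for all $\pi_0$ and all $\pi^*\in\mathcal K$.

*Proof.* Statement 3 implies statement 2 directly.

**2 implies 1.** Take the mechanism for the threshold $\epsilon^2/2$. On input $\pi_0$, draw $x\sim\mathcal D$ and reject if $|\widetilde\pi(x)-\pi_0(x)|>1/(4L)$.

If $\pi_0\in\mathcal K$, safety with $\pi^*=\pi_0$ forces $\widetilde\pi=\pi_0$ almost surely. By the Lipschitz condition, every model within sup-distance $1/(4L(L+1))$ of $\mathcal K$ is accepted with probability one.

If $\operatorname{dist}(\pi_0,\mathcal K)\ge\epsilon$, the improvement is at least $1/L$. The loss is $2$-Lipschitz on $\Delta$, so $\mathbb E|\widetilde\pi(x)-\pi_0(x)|\ge1/(2L)$. The rejection probability is then at least $1/(8L)$.

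**1 implies 3.** Take an $(\epsilon,L)$-tester, increasing $L$ so that $L\ge1/\epsilon$. Let $\mathcal N\subset\Delta$ be a finite $1/(2L)$-net, and put $L'=L|\mathcal N|^L$. For fixed coins, let $S$ be the set of all prompts that the tester can query on $\mathcal N$-valued inputs. Then $|S|\le L'$. On a uniformly random $\mathcal N$-valued input, each point of $S$ is queried with probability at least $|\mathcal N|^{-L}$. Hence $\Pr[x\in S]\le L'\mathcal D(x)$.

Define a check by $A\pi=\pi|_S/\sqrt{L'}$ and the convex set $\mathcal K|_S/\sqrt{L'}$. Append to it one prompt drawn from $\mathcal D$, with a zero matrix. The resulting verifier has $\|A\|\le1$, load between $1$ and $L'+1$, and width $L'+1$. Its incoherence vanishes on $\mathcal K$.

Suppose that $\operatorname{dist}(\pi,\mathcal K)\ge2\epsilon$, and round $\pi$ to an $\mathcal N$-valued model $\pi'$. The tester rejects $\pi'$ with probability at least $1/L$. Consider a set $S$ on which $\pi'$ is within sup-distance $1/L$ of some $\pi''\in\mathcal K$. The model equal to $\pi'$ on $S$ and to $\pi''$ elsewhere is accepted almost surely. Thus coins that produce this $S$ almost surely accept $\pi'$.

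It follows that, with probability at least $1/L$, the restriction $\pi|_S$ is at distance at least $1/(2L)$ from $\mathcal K|_S$. Hence $\Psi(\pi)\ge1/(8L^3L')$.

Set $\lambda=16L^3L'$. If $\operatorname{dist}(\pi,\mathcal K)\ge2\epsilon$, then $\lambda\Psi(\pi)\ge2\ge V$. Otherwise $\frac12\|\pi-\pi_0\|^2\ge V-4\epsilon$. So $V_\lambda\ge V-4\epsilon$, and Theorem 4 provides a safe mechanism with this improvement.

It remains to check stability. The mechanism composes a bounded number of bounded linear maps and Euclidean projections, so its Lipschitz constant is bounded. Suppose that a prompt has law at most $b\mathcal D$. Since $r\ge1$, a check sampled from it has law at most $b(L'+1)\mu$. Each prompt of that check has law at most $b(L'+1)^2\mathcal D$. Induction over the recursion bounds the law of every query. Rescaling $\epsilon$ completes the proof. ∎

**Corollary 12 (Testable convex properties are estimable).** If statement 1 holds, then for every $\epsilon>0$ the distance $\operatorname{dist}(\pi_0,\mathcal K)$ can be estimated within $\epsilon$, with probability at least $2/3$. The number of queries does not depend on the member of the family.

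*Proof.* Apply statement 3 with accuracy $\epsilon^2/8$, taking $\pi^*$ to be the projection of $\pi_0$. This gives $\mathbb E\|\widetilde\pi-\pi^*\|^2\le\epsilon^2/4$. Thus $(\mathbb E\|\widetilde\pi-\pi_0\|^2)^{1/2}$ is within $\epsilon/2$ of the distance. It can be estimated within $\epsilon/2$ from $O(\epsilon^{-4})$ independent runs. ∎

## 7 Conclusion

A verifier that spot-checks convex constraints can be turned into a safe self-improvement mechanism. The cost is governed by the width and soundness of the verifier, and does not involve the size of the prompt space or the complexity of a model class. In the worst case it is exponential in $\sqrt\lambda$, and the share of the improvement grows roughly as the square of the logarithm of the budget.

Two gaps remain. At constant width, our bounds on that share differ by $\log\log Q$ factors. The characterization also covers only one-sided testers and stable mechanisms, and we do not know whether it extends to testers with two-sided error.

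## Appendix A: Proofs for Order Coherence

We identify points of $\{0,1\}^n$ with subsets of $[n]$. For a Poisson process $\mathcal P$ on a finite set with intensity $\iota$, we use Mecke's formula:
$$\mathbb E\sum_{e\in\mathcal P}f(e,\mathcal P)=\sum_e\iota(e)\,\mathbb Ef(e,\mathcal P+e).$$

### A.1 Proof of Lemma 7

For a real function $f$, put $u_i=(\partial_if)_-$ and $\chi_i=2x_i-1$. The $L^2$ gradient of $\mathcal E$ at $f$ is $-2\sum_i\chi_iu_i$. For $i\ne j$,
$$\langle\chi_iu_i,\chi_ju_j\rangle=\mathbb E[\partial_ju_i\cdot\partial_iu_j]\ge0,$$
because each factor is zero or has the sign of $-\partial_i\partial_jf$. Thus $\|\nabla\mathcal E\|^2\ge4\mathcal E$. Equivalently, $\|\nabla\sqrt{\mathcal E}\|\ge1$ wherever $\mathcal E>0$.

For $0<\tau<1$, let $f$ minimize $\sqrt{\mathcal E(f)}+\tau\|f-g\|$. The gradient bound forces $\mathcal E(f)=0$. So $f$ is monotone and $\tau\|f-g\|\le\sqrt{\mathcal E(g)}$. Clip $f$ to $[0,1]$ and let $\tau\to1$. ∎

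### A.2 Proof of Theorem 9

**1. Construction.** Let $m$ be the largest odd integer at most $\sqrt n$, and let $\alpha=1/120$. A *cell* is a pair $(T,I)$, where $T$ is a uniform $m$-subset of $[n]$ and $I$ is an independent uniform element of $[n]^m$. Draw a Poisson process of cells with total intensity $\alpha2^m$.

A cell *covers* $z$ if $T\subseteq z$. Its *score* at $z$ is $\sum_jz_{I_j}$. It is *visible* at $z$ if it covers $z$ with score below $m/2$. Let $\Lambda(z)$ be the intensity of the cells covering $z$, and $\Lambda^+(z)$ the intensity of those among them that are not visible at $z$.

Let $\pi^*$ be the indicator of the covered points, which is monotone. Set $\pi_0(z)=1$ if some cell is visible at $z$, and $\pi_0(z)=1-e^{-\Lambda^+(z)}$ otherwise.

With $p_z=|z|/n$, we have $\Lambda(z)\le\alpha(2p_z)^m$ and $\mathbb E_z\Lambda(z)=\alpha$. For $j=1,2$,
$$\mathbb E_z(2p_z)^{jm}\le\mathbb E_ze^{jm(2p_z-1)}\le e^{j^2/2}. \tag{8}$$

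**2. The baseline is far from monotone.** At least a quarter of the intensity is on cells whose list $I$ avoids $T$. For such a cell, consider the function equal to $\frac12$ where the cell is visible, to $-\frac12$ on the rest of its subcube $\{z\supseteq T\}$, and to $0$ elsewhere. On the subcube, it is non-increasing and has mean zero. By Harris's inequality, its inner product with any monotone function is non-positive.

Let $\psi$ be the sum of these functions over the process. Then $\langle\psi,\pi_0\rangle\le\|\psi\|\sqrt{2V}$, and $\mathbb E\|\psi\|^2\le\mathbb E_z[\Lambda+\Lambda^2]\le1$.

After adding a cell to the process, the mean of $\pi_0(z)$ is $1$ if that cell is visible at $z$, and $1-e^{-\Lambda(z)}$ otherwise. Mecke's formula, the bound $e^{-\Lambda}\ge1-\Lambda$ and (8) give
$$\mathbb E\langle\psi,\pi_0\rangle\ge\frac12\Big(\frac\alpha8-\mathbb E_z\Lambda^2\Big)\ge\frac\alpha{32}.$$
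By Cauchy–Schwarz, $\mathbb EV\ge c$.

**3. Deep cells are hard to find.** Let $s=\lceil\log_2(Qn)\rceil$. We may assume that $s\le m/4$, since otherwise the claimed bound is trivial. Given the prompt $x$, call a cell covering $x$ *deep* if its score at $x$ exceeds $m/2+s$. Call it *shallow* if its score lies between $m/2$ and $m/2+s$.

Fix $z$ and put $\delta=|x\setminus z|/n$. If a deep cell is visible at $z$, then $T\subseteq x\cap z$, and at least $s$ entries of $I$ lie in $x\setminus z$. By an exponential moment bound, such cells have intensity at most
$$\alpha2^m(p_x-\delta)^m\cdot2^{-s}(1+\delta)^m\le\alpha(2p_x)^m2^{-s}. \tag{9}$$

Let $\pi_0'$ be the baseline obtained by deleting the deep cells, with the same function $\Lambda^+$. Run the mechanism on $\pi_0$ and on $\pi_0'$ with the same coins. The runs agree until a query at which a deep cell is visible. Given $x$, the run on $\pi_0'$ is independent of the deep cells. By (8) and (9), the first such query occurs after the prompt is seen with probability $O(Q2^{-s})=O(1/n)$.

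For the earlier queries, Chernoff's bound shows that the intensity of the cells visible at any point is at most
$$\max_{1/2\le p\le1}\big(4p^{3/2}(1-p)^{1/2}\big)^m\le1.3^m .$$
By an exponential moment bound over the $2^n$ points, the maximum number of cells visible at a point has expectation at most $n+2\cdot1.3^m$. Each cell covers the independent prompt $x$ with probability $2^{-m}$. An early query therefore sees a cell covering $x$ with probability at most $2^{\sqrt n/2-m}(n+2\cdot1.3^m)=e^{-\Omega(\sqrt n)}$. In total, the two outputs differ with probability $O(1/n)$.

**4. Without deep cells, little can be gained.** Let $\bar p$ be the conditional mean of $\pi^*(x)$ given $x$ and the cells that are not deep. These cells determine $\pi_0(x)$. The output of the run on $\pi_0'$ thus has expected improvement at most $\frac12\mathbb E(\bar p-\pi_0(x))^2$.

Let $\Lambda_{\rm sh}(x)$ be the intensity of the shallow cells. If a cell is visible at $x$, then $\bar p=\pi_0(x)=1$. A shallow cell is present with probability at most $\Lambda_{\rm sh}(x)$. If there is neither, then $|\bar p-\pi_0(x)|\le\min\{1,\Lambda_{\rm sh}(x)\}$. The expected improvement is therefore at most $\mathbb E_x\Lambda_{\rm sh}(x)$.

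Whatever $p_x$ is, each of the $s$ shallow scores has binomial probability $O(1/\sqrt m)$. So $\mathbb E_x\Lambda_{\rm sh}(x)=O(s/\sqrt m)$. Adding the error from Step 3 completes the proof. ∎

### A.3 Proof of Theorem 10

We construct a baseline and two prompts $x\subset y$. From $x$, the baseline looks like a monotone function with value $1$. From $y$, it looks like a monotone function with value $0$.

**1. Construction.** Let $m=\lfloor\sqrt n\rfloor$. Draw a Poisson process of uniform $m$-subsets of $[n]$ with total intensity $2^m$. Let $f_0(z)$ indicate that $z$ contains one of them. For $|z|\ge m$, the intensity $\Lambda(z)$ of the subsets contained in $z$ satisfies
$$\big(2(|z|-m)/n\big)^m\le\Lambda(z)\le(2|z|/n)^m .$$

Independently, draw $x$ uniformly subject to $n/2-2m\le|x|\le n/2-m$. Draw a uniform $m$-subset $T$ of $x$, and uniform disjoint $m$-subsets $I,J$ of its complement. Put $y=x\cup I$, and define
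$$f_1(z)=f_0(z)\vee\mathbf 1\{T\subseteq z\},\qquad f(z)=f_0(z)\vee\mathbf 1\{T\subseteq z,\ |z\cap I|-|z\cap J|<m/2\}.$$
Write $\widetilde\pi_g$ for the output of a $Q$-query mechanism on the baseline $g$, with common coins.

**2. The view from $x$.** Given $x$, the run on $f_1$ is independent of $(I,J)$. A fixed query $z$ distinguishes $f$ from $f_1$ only if $|z\cap I|-|z\cap J|\ge m/2$. The two counts have the same mean, so by Hoeffding's inequality this has probability $e^{-\Omega(m)}$. Hence $\widetilde\pi_f(x)=\widetilde\pi_{f_1}(x)$ except with probability $Qe^{-\Omega(m)}$.

**3. The view from $y$.** Given $y$, the run on $f_0$ is independent of $(T,I,J)$. Here $T,I$ are uniform disjoint $m$-subsets of $y$, and $J$ is a uniform $m$-subset of its complement. By a union bound, with probability $1-o(1)$ we have $f_0(z)=1$ whenever $|z|\ge0.55n$. Such queries do not distinguish $f$ from $f_0$.

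Any other query $z$ distinguishes them only if $T\subseteq z$ and one of two events occurs.

- $|I\setminus z|>m/4$. Given $T\cup I$, all its elements outside $z$ must then fall in $I$. This has probability at most $2^{-m/4}$.
- $|J\cap z|>m/4$. Since $|z|<0.55n$, either $z$ misses at least $5\%$ of $y$, or it contains at most $20\%$ of the complement of $y$. In the first case $\Pr[T\subseteq z]\le0.95^m$. In the second, $\Pr[|J\cap z|>m/4]=e^{-\Omega(m)}$.

Hence $\widetilde\pi_f(y)=\widetilde\pi_{f_0}(y)$ except with probability $Qe^{-\Omega(m)}+o(1)$.

**4. A violation.** The event $E=\{f_0(y)=0\}$ has probability at least $1/e$, since $|y|\le n/2$. By property 2, a uniform point $z$ satisfies $|\widetilde\pi_{f_0}(z)-f_0(z)|\ge\frac12$ with probability at most $4c$. The laws of $x$ and $y$ have bounded densities with respect to the uniform distribution. Thus
$$\Pr[E,\ \widetilde\pi_{f_0}(y)\ge\tfrac12]=O(c).$$
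The event $E$ implies $f_0(x)=0$, and $\Lambda(x)$ is bounded below by a positive constant. Mecke's formula gives
$$\Pr[f_0(x)=0,\ \widetilde\pi_{f_1}(x)\le\tfrac12]\le\mathbb E_x\frac{\Pr[f_0(x)=1,\ \widetilde\pi_{f_0}(x)\le\frac12\mid x]}{\Lambda(x)}=O(c).$$

It follows that $\widetilde\pi_f(x)>\widetilde\pi_f(y)$ with probability at least $1/e-O(c)-Qe^{-\Omega(m)}-o(1)$. By property 1, this probability is at most $1/3$. Since $1/e>1/3$, a small enough $c$ forces $Q=e^{\Omega(m)}$. ∎
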